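# Optimal Sample Size for Graph Differential Analysis of Inferred Co-Expression Networks

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Graph differential analysis ranks genes by how much their connections change between biological states. The networks are usually inferred from far fewer samples than genes, so their edges share the same noise. We determine, up to logarithmic factors, how many samples the analysis requires. Consider the co-expression network on $n$ genes with weights $|\text{correlation}|^\beta$, for even $\beta$, and let $r\le n$ be its effective rank. We prove that $r^{1/\beta}$ samples suffice to estimate the whole network in relative spectral norm, and that this is minimax optimal. The dependence between genes is arbitrary, and only sub-Gaussian marginals are assumed. The standard estimator needs $r^{2/\beta}$ samples for every population. Under a conditioning assumption, $r^{1/\beta}$ samples also recover the node2vec2rank embedding uniformly over genes, and with fewer samples no method can reliably find the most rewired gene. Evenness is essential at the level of individual genes, where every other power above two forces a strictly larger exponent. Finally, the pairwise mutual information network of discrete variables with no rare values can be estimated in relative spectral norm from about $\sqrt n$ samples, which is again optimal.

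## 2 Introduction

Molecular networks are seldom observed directly. They are computed from expression data by applying a measure of dependence to every pair of genes. Two widely used measures are a power $\beta$ of the absolute correlation, as in weighted gene co-expression network analysis (WGCNA) (Zhang and Horvath, 2005), and mutual information (Margolin et al., 2006). Comparing these networks between conditions can reveal genes whose partners change while their expression does not.

Node2vec2rank (n2v2r) makes this comparison with the unfolded adjacency spectral embedding (UASE), ranking each gene by the distance between its representations (Mandros et al., 2024; Gallagher et al., 2021). Its consistency theorems assume conditionally independent edges, so that noise averages out as the network grows. Inferred networks do not have this property. Each lung adenocarcinoma network analyzed by Mandros and colleagues has 26,000 genes and is a function of fewer than 300 samples. The question for such a study is how large the cohort must be.

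Existing theory addresses parts of this question. A Gaussian sample covariance matrix is accurate in spectral norm once the sample size exceeds the effective rank (Koltchinskii and Lounici, 2017). Fewer samples can suffice after entrywise multiplication by a fixed mask (Levina and Vershynin, 2012; Chen et al., 2012). Norm bounds for nonlinear kernel matrices treat the nodes as independent draws (Fan and Montanari, 2019; Kaushik et al., 2025). Levin (2026) analyzes spectral embeddings of correlation networks from noisy time series, without the power transformation. Unbiased statistics for sums of powers are used in high-dimensional testing (Chen and Qin, 2010; He et al., 2021), but they concern scalar summaries. We know of no earlier result that gives the sample complexity of these networks under arbitrary dependence.

Our estimator multiplies $\beta$ correlation matrices computed on disjoint parts of the cohort. Algebraically, it is a Kronecker-product sketch, related to sketches for polynomial kernels (Ahle et al., 2020). The key observation is that the norms of all lower entrywise powers of a correlation matrix lie below a geometric sequence with ratio $r^{1/\beta}$. Each factor of the product has to pay for only one step of this sequence. As a result, $m$ samples behave like roughly $m^\beta$ independent ones.

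Below, we prove this law for the whole network and for individual genes, give matching lower bounds, and extend it to mutual information.

## 3 Results

### 3.1 Inferred Networks and the Product Estimator

We observe $m$ independent samples of $n$ genes in each of $K$ conditions. Let $\mathbf R^{(k)}$ be the population correlation matrix in condition $k$. The network, its degrees, and its volume are

$$
\mathbf A^{(k)}_{ij}=|\mathbf R^{(k)}_{ij}|^\beta,\qquad D_i^{(k)}=\sum_{j\ne i}\mathbf A^{(k)}_{ij},\qquad \mathrm{vol}^{(k)}=\sum_{i,j}\mathbf A^{(k)}_{ij}.
$$

We omit $k$ when discussing one condition. Writing $\|\cdot\|$ for the spectral norm, the effective rank is

$$
r=\frac{n}{\max_k\|\mathbf A^{(k)}\|}\in[1,n].
$$

For example, $Q$ equal modules with within-module correlation $\rho>0$ give $r\le Q/\rho^\beta$.

For even $\beta$, the **product estimator** is

$$
\hat{\mathbf A}=\hat{\mathbf R}_1\circ\cdots\circ\hat{\mathbf R}_\beta, \tag{1}
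$$

where $\circ$ is the entrywise product and the $\hat{\mathbf R}_l$ are correlation estimates from disjoint folds (see Methods). It takes $O(n^2m)$ operations, as does the usual network.

Throughout, $L=\log(mn)$ and $\varepsilon\in(0,1)$. High probability means probability at least $1-1/n$. The constants $c,C>0$ may change between occurrences. They depend only on $\beta$, $K$, the embedding dimension, and the constants in the assumptions. Assumptions and proofs are given in Methods.

### 3.2 Recovering the Whole Network

Theorem 1 needs only Assumption 1, which says that each gene separately has sub-Gaussian tails. It requires no sparsity, low rank, or joint Gaussianity.

**Theorem 1** (Spectral consistency)**.** *Let $\beta$ be even. Let $\mathbf W$ be a fixed positive diagonal matrix and put $r_{\mathbf W}=\operatorname{tr}(\mathbf W^2)/\|\mathbf{WAW}\|$. Under Assumption 1, if $m\ge C\varepsilon^{-2}r_{\mathbf W}^{1/\beta}L^2$, then with high probability*

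$$
\|\mathbf W(\hat{\mathbf A}-\mathbf A)\mathbf W\|\le\varepsilon\|\mathbf{WAW}\|.
$$

The choice $\mathbf W=\mathbf I$ gives $r_{\mathbf W}=r$. In the module example, about $Q^{1/\beta}/\rho$ samples suffice, whereas detecting one correlation from the two genes involved takes about $1/\rho^2$.

The choice $\mathbf W_{ii}=(1+D_i)^{-1/2}$ gives $\|\mathbf{WAW}\|=1$ and $r_{\mathbf W}\le n$. Thus $C\varepsilon^{-2}n^{1/\beta}L^2$ samples always give, simultaneously for all gene sets $S$ and $T$,

$$
\Big|\sum_{i\in S,\,j\in T}(\hat{\mathbf A}_{ij}-\mathbf A_{ij})\Big|\le\varepsilon\Big(\sum_{i\in S}(1+D_i)\sum_{j\in T}(1+D_j)\Big)^{1/2}.
$$

The standard network requires quadratically more samples, whatever the population.

**Proposition 1** (The plug-in network)**.** *Let $\beta\ge2$ be real and let $\tilde{\mathbf A}_{ij}=|\tilde{\mathbf R}_{ij}|^\beta$, where $\tilde{\mathbf R}$ is the Pearson sample correlation matrix. For every data set with no constant gene,*

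$$
\|\tilde{\mathbf A}\|\ge r\,m^{-\beta/2}\|\mathbf A\|.
$$

*Hence relative error at most one requires $m\ge(r/2)^{2/\beta}$. Conversely, under Assumption 1, $m\ge C\varepsilon^{-2}r^{2/\beta}L$ gives relative error at most $\varepsilon$ with high probability.*

### 3.3 Ranking Genes Between Conditions

#### 3.3.1 Ranking with Multi-Layer Embeddings

Let $\mathcal A=(\mathbf A^{(1)}|\cdots|\mathbf A^{(K)})$ have $d$-truncated singular value decomposition $\mathbf U\boldsymbol\Sigma\mathbf V^\top$. The population UASE is $\mathbf Y=\mathbf V\boldsymbol\Sigma^{1/2}$, with rows $\mathbf Y_i^{(k)}$. Let $y_{\max}$ be its largest row norm.

A spectral bound alone does not control every gene. We therefore refine the UASE of the product networks with a logarithmic number of power iterations. Assumption 2 is a row-wise eigengap condition, which allows $\mathcal A$ to have full rank.

**Theorem 2** (Uniform consistency of n2v2r on inferred networks)**.** *Let $\beta$ be even. Under Assumptions 1 and 2, if $m\ge C\varepsilon^{-2}r^{1/\beta}L^4$, then with high probability there is an orthogonal matrix $\mathbf O$ such that the refined embedding satisfies*

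$$
\max_{i,k}\|\hat{\mathbf Y}^{(k)}_i-\mathbf Y_i^{(k)}\mathbf O\|\le\varepsilon y_{\max}.
$$

Every Euclidean disparity is then accurate to $2\varepsilon y_{\max}$, so genes whose disparities differ by more than $4\varepsilon y_{\max}$ are ordered correctly. Cosine disparities are accurate to $4\varepsilon/u$ for genes whose two representations have norm at least $uy_{\max}$. An ordering shared by all rankings in an ensemble is preserved by Borda aggregation.

#### 3.3.2 Ranking Without an Embedding Dimension

For two conditions, we can remove both the dimension and Assumption 2. For a gene with $D_i=D_i^{(1)}+D_i^{(2)}>0$, define

$$
H_i=\frac1{D_i}\sum_{j\ne i}\Big((\mathbf R^{(1)}_{ij})^{\beta/2}-(\mathbf R^{(2)}_{ij})^{\beta/2}\Big)^2,\qquad r_i=\frac{\mathrm{vol}^{(1)}+\mathrm{vol}^{(2)}}{D_i^2}.
$$

The rewiring score $H_i$ vanishes if the correlations of gene $i$ are unchanged. By Cauchy–Schwarz,

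$$
H_i\ge\frac12\Big(\frac1{D_i}\sum_{j\ne i}|\mathbf A_{ij}^{(1)}-\mathbf A_{ij}^{(2)}|\Big)^2.
$$

It therefore detects every change that moves a fixed fraction of the gene's edge weight, including changes that preserve its degree.

**Theorem 3** (Uniform consistency of rewiring scores)**.** *Let $\beta$ be even. Under Assumption 1, with high probability the estimators in Methods satisfy*

$$
|\hat H_i-H_i|\le\varepsilon,\qquad |\hat D_i^{(k)}-D_i^{(k)}|\le\varepsilon D_i\quad(k=1,2),
$$

*simultaneously for all genes with $m\ge C\varepsilon^{-2}r_i^{1/\beta}L^2$.*

### 3.4 Limits for Any Method

Theorem 4 shows that the exponent $1/\beta$ in Theorems 1–3 cannot be improved, even with Gaussian data and unlimited computation.

**Theorem 4** (Optimality)**.** *Let $\beta$ be even and $C\le\bar r\le n$.*

*(a) For every estimator $\check{\mathbf A}$, there is a Gaussian population with $r\le\bar r$ for which, with probability at least $1/7$,*

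$$
\|\check{\mathbf A}-\mathbf A\|\ge c\|\mathbf A\|\min\Big\{1,\sqrt{\bar r^{1/\beta}/m}\Big\}.
$$

*(b) Suppose also that $n\ge C\bar r$. There is a family of two-condition Gaussian populations, indexed by a gene $i_*$, with the following properties.*

- *We have $r\le\bar r$ and $\max_i r_i\le C\bar r$, and Assumption 2 holds with $d=1$ and $\kappa=2$.*
- *Gene $i_*$ has $H_{i_*}=1$ and Euclidean disparity at least $y_{\max}/2$.*
- *Every other gene has $H_i=1/(2n-3)$ and disparity at most $y_{\max}/4$.*

*If $m\le c\bar r^{1/\beta}\log n$, then every procedure, for some $i_*$, ranks $i_*$ first with probability at most $1/2$.*

The choice of power also matters. When all degrees are of constant order and $\beta$ is even, Theorem 3 estimates them from about $n^{1/\beta}$ samples. This is impossible for any other power above two.

**Theorem 5** (Non-even powers are harder)**.** *Let $\beta>2$ not be an even integer, and let $\gamma>0$. There is $\varepsilon>0$ such that the following holds for infinitely many $n$. No estimator using $m\le n^{1/(\beta-1)-\gamma}$ samples achieves $|\hat D_1-D_1|\le\varepsilon D_1$ with probability $2/3$ for every Gaussian population whose degrees all lie in $[c,2]$.*

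For example, $\beta=6$ needs about $n^{1/6}$ samples, whereas $\beta=5$ needs nearly $n^{1/4}$ at sufficiently high accuracy.

### 3.5 Mutual Information Networks

Mutual information is quadratic near independence, and it obeys the law for $\beta=2$.

**Theorem 6** (A square-root law)**.** *Let $X$ have any distribution on $[Q]^n$, with $Q\ge2$ and $\mathbb P(X_i=a)\ge\pi>0$ for all $i,a$. Let $\mathcal I_{ij}=I(X_i;X_j)$, including the diagonal entropies, and put $r=n/\|\mathcal I\|\le n/\pi$. There is a polynomial-time estimator such that $m\ge C\varepsilon^{-2}\sqrt r\,L^3$ implies*

$$
\|\hat{\mathcal I}-\mathcal I\|\le\varepsilon\|\mathcal I\|
$$

*with high probability, where $C$ depends on $Q$ and $\pi$. The lower bound of Theorem 4(a), with $\beta=2$, holds for $\mathcal I$ over binary distributions with uniform marginals.*

## 4 Discussion

The spectrum of an inferred network and the rewiring of its genes can be learned before typical pairwise correlations are distinguishable from noise. For even powers, the required cohort size is the $\beta$-th root of the effective rank. Soft thresholding therefore reduces the statistical dimension of the problem even when the correlations are not sparse.

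The results identify exponents. The constants grow with $\beta$, and we do not claim that the product estimator improves on WGCNA at a particular cohort size. Proposition 1 shows that the standard network is inaccurate below its threshold, but it does not imply that every ranking derived from it is wrong.

Three questions remain open. We do not know the exact exponent for non-even powers, or whether the refinement in Theorem 2 can be omitted. We also do not treat topological overlap or regulatory networks that integrate prior knowledge.

## 5 Methods

### 5.1 Model and Assumptions

We observe $m$ independent copies of $(X^{(1)},\dots,X^{(K)})$, where $X^{(k)}\in\mathbb R^n$ and $n\ge2$. Conditions may be dependent within a copy, as in matched designs. Means and variances are unknown, and variances are positive.

For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{2\to\infty}$ is the largest Euclidean row norm. Absolute values are entrywise, and $\mathbf M^{\circ0}$ is the all-ones matrix.

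**Assumption 1** (Sub-Gaussian marginals)**.** *There is $\alpha>0$ such that every coordinate $X$, standardized to mean zero and variance one, satisfies $\mathbb E\exp(X^2/\alpha^2)\le2$.*

**Assumption 2** (Row-wise conditioning)**.** *Let $\sigma_d>0$ be the $d$-th singular value of $\mathcal A$, and let $\mathbf N=\mathcal A\mathcal A^\top-\mathbf U\boldsymbol\Sigma^2\mathbf U^\top$. For a known $\kappa\ge2$, all $k$, and all integers $t\ge1$,*

$$
\|\mathbf A^{(k)}\|_\infty\le\kappa\sigma_d,\qquad \|\mathbf N^t\|_\infty\le\kappa\big((1-1/\kappa)\sigma_d^2\big)^t.
$$

Assumption 2 holds if $\mathcal A$ has rank $d$ and $\sigma_d=\Omega(n)$, which are the structural conditions of Mandros et al. (2024).

### 5.2 Estimators

We pair the samples and replace each pair by its difference divided by $\sqrt2$. This removes the means and preserves the covariances. We then divide the differences into as many folds as the procedure needs, all of the largest possible common size $b$.

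In each condition, let $\hat s_i^2$ be the mean square of coordinate $i$ on fold zero. For any other fold $l$, let $(\hat{\mathbf R}_l)_{ij}$ be the mean product of coordinates $i$ and $j$ on that fold, divided by $\hat s_i\hat s_j$. Equation (1) uses $\beta$ such folds. Undefined expressions may be set to zero, since they do not occur on the events used below.

A *median estimate* is the median over $J$ disjoint groups of $\beta$ folds, where $J$ is the least odd integer exceeding $24L$.

**Rewiring scores.** Put $T_i=\sum_{j\ne i}(\mathbf R_{ij}^{(1)}\mathbf R_{ij}^{(2)})^{\beta/2}$, so that $H_i=1-2T_i/D_i$. Each of $T_i$, $D_i^{(1)}$ and $D_i^{(2)}$ is a sum of products of $\beta$ correlations. We estimate each factor on its own fold, take median estimates of the three sums, and substitute them into $H_i$.

**Refined embedding.** For an $n\times d$ matrix $\mathbf x$, let $\mathcal M_k(\mathbf x)$ be the entrywise median estimate obtained from $\hat{\mathbf A}^{(k)}\mathbf x$. Every call uses fresh folds. Let $\mathbf x_0$ contain the top $d$ left singular vectors of $(\hat{\mathbf A}^{(1)}|\cdots|\hat{\mathbf A}^{(K)})$. For $0\le t<T=\lceil4\kappa(L+\log\kappa)\rceil$, set

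$$
\mathbf y_t=\sum_k\mathcal M_k(\mathcal M_k(\mathbf x_t)),\qquad \mathbf Q_t=(\mathbf y_t^\top\mathbf y_t)^{-1/2},\qquad \mathbf x_{t+1}=\mathbf y_t\mathbf Q_t.
$$

Stack the matrices $\mathcal M_k(\mathbf x_T)$ into $\mathbf G\in\mathbb R^{Kn\times d}$ and return $\hat{\mathbf Y}=\mathbf G(\mathbf G^\top\mathbf G)^{-1/4}$. This is an instance of the noisy power method (Hardt and Price, 2014).

### 5.3 Preliminary Results

We use three standard facts.

- **Entrywise domination.** If $|\mathbf M_{ij}|\le\mathbf M'_{ij}$ for all $i,j$, then $\|\mathbf M\|\le\|\mathbf M'\|$.
- **Schur product theorem.** If $0\preceq\mathbf M_l\preceq\mathbf M_l'$, then $0\preceq\mathbf M_1\circ\cdots\circ\mathbf M_p\preceq\mathbf M_1'\circ\cdots\circ\mathbf M_p'$.
- **Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.4). Let $\mathbf E_s$ be independent centered symmetric $n\times n$ matrices with $\|\mathbf E_s\|\le h$ and $\|\sum_s\mathbb E\mathbf E_s^2\|\le v$. Then $\|\sum_s\mathbf E_s\|\le\sqrt{2vt}+ht$ except with probability $2ne^{-t}$.

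Call an event *negligible* if its probability is at most $(mn)^{-3}$. Each upper bound below discards at most $Cmn$ such events. Their total probability is at most $1/n$ once the constant in the sample size is large enough.

**Reduction to bounded data.** Let $Z$ be a pair difference divided coordinatewise by the true standard deviations $s_i$, so that $\mathbb EZZ^\top=\mathbf R$. Put

$$
B^2=CL,\qquad \bar Z=Z\,\mathbf 1\{\max_i|Z_i|\le B\},\qquad \boldsymbol\Gamma=\mathbb E\bar Z\bar Z^\top.
$$

For large $C$, Assumption 1, a union bound, and Cauchy–Schwarz give

$$
0\preceq\boldsymbol\Gamma\preceq\mathbf R,\qquad \max_{i,j}|\boldsymbol\Gamma_{ij}-\mathbf R_{ij}|\le\tau:=(mn)^{-3}. \tag{2}
$$

The event that any observed $Z$ differs from $\bar Z$ is negligible. We may therefore analyze the procedures with $\bar Z$ in all folds except fold zero. Let $\hat{\boldsymbol\Gamma}_l$ be the average of $\bar Z\bar Z^\top$ on fold $l$.

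If $b\ge CL$, the scalar Bernstein inequality gives, outside a negligible event,

$$
\max_i|s_i/\hat s_i-1|\le C\sqrt{L/b}. \tag{3}
$$

We condition on a fold zero that satisfies (3) in every condition.

**Lemma 1** (Lower powers)**.** *Let $\mathbf M$ be symmetric, $\mathbf W$ positive diagonal, and $\beta>0$. Suppose $\|\mathbf W|\mathbf M|^{\circ\beta}\mathbf W\|\le\lambda$, and put $\theta=(\operatorname{tr}(\mathbf W^2)/\lambda)^{1/\beta}$. Then, for $0\le q\le\beta$,*

$$
\|\mathbf W|\mathbf M|^{\circ q}\mathbf W\|\le\lambda\theta^{\beta-q}.
$$

*Proof.* For a unit vector $x$, put $u_i=\mathbf W_{ii}|x_i|$. Hölder's inequality and Cauchy–Schwarz give

$$
\sum_{i,j}u_iu_j|\mathbf M_{ij}|^q\le\Big(\sum_{i,j}u_iu_j|\mathbf M_{ij}|^\beta\Big)^{q/\beta}\Big(\sum_{i,j}u_iu_j\Big)^{1-q/\beta}\le\lambda^{q/\beta}\operatorname{tr}(\mathbf W^2)^{1-q/\beta}.\qquad\square
$$

The next lemma controls a product through its successive conditional expectations, an idea used for scalar polynomials by Kim and Vu (2000). Each step is a masked covariance estimate, as in Chen et al. (2012), with the mask supplied by earlier folds.

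**Lemma 2** (Products of sample second moments)**.** *Let $\bar Z$ be any random vector in $\mathbb R^n$ with coordinates bounded by $B$ and second moment $\boldsymbol\Gamma$. Let $\hat{\boldsymbol\Gamma}_1,\dots,\hat{\boldsymbol\Gamma}_p$ be independent sample second moments, each from $b$ copies. Suppose $\|\mathbf W\boldsymbol\Gamma^{\circ q}\mathbf W\|\le a_q$ for $0\le q\le p$, and $a_q\le\theta a_{q+1}$ for $q<p$. Put $\eta=B^2\theta t/b$. With probability at least $1-2np^2e^{-t}$,*

$$
\|\mathbf W(\hat{\boldsymbol\Gamma}_1\circ\cdots\circ\hat{\boldsymbol\Gamma}_p-\boldsymbol\Gamma^{\circ p})\mathbf W\|\le a_p\big[(1+\sqrt{2\eta}+\eta)^p-1\big].
$$

*Proof.* For $j+q\le p$, define the positive semidefinite matrix

$$
\mathbf M_{j,q}=\mathbf W(\hat{\boldsymbol\Gamma}_1\circ\cdots\circ\hat{\boldsymbol\Gamma}_j\circ\boldsymbol\Gamma^{\circ q})\mathbf W.
$$

Let $j\ge1$ and condition on the first $j-1$ folds. Then $\mathbf M_{j,q}$ is the average of $b$ independent copies of

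$$
\mathbf T=\operatorname{diag}(\bar Z)\,\mathbf M_{j-1,q}\operatorname{diag}(\bar Z).
$$

We have $\mathbb E\mathbf T=\mathbf M_{j-1,q+1}$ and $0\preceq\mathbf T\preceq h\mathbf I$, where $h=B^2\|\mathbf M_{j-1,q}\|$. Hence $\|\mathbf T-\mathbb E\mathbf T\|\le h$ and $\mathbb E(\mathbf T-\mathbb E\mathbf T)^2\preceq h\,\mathbb E\mathbf T$. Matrix Bernstein and a union bound give, with the stated probability and for all such $j,q$,

$$
\|\mathbf M_{j,q}-\mathbf M_{j-1,q+1}\|\le\sqrt{\frac{2B^2t}{b}\|\mathbf M_{j-1,q}\|\,\|\mathbf M_{j-1,q+1}\|}+\frac{B^2t}{b}\|\mathbf M_{j-1,q}\|. \tag{4}
$$

Put $g=1+\sqrt{2\eta}+\eta$. We show by induction on $j$ that

$$
\|\mathbf M_{j,q}-\mathbf M_{0,j+q}\|\le(g^j-1)a_{j+q}.
$$

This is trivial for $j=0$. The claim for $j-1$ gives

$$
\|\mathbf M_{j-1,q+1}\|\le g^{j-1}a_{j+q},\qquad \|\mathbf M_{j-1,q}\|\le g^{j-1}\theta a_{j+q}.
$$

The right side of (4) is therefore at most $(g^j-g^{j-1})a_{j+q}$, which completes the induction. Take $j=p$ and $q=0$. $\square$

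**Lemma 3** (Row sums)**.** *Fix a gene $i$, conditions $k_1,\dots,k_\beta$, a set $\mathcal J\subseteq[n]$, and coefficients $|x_j|\le1$. Let $D,v>0$ satisfy $\sum_{j\in\mathcal J}\mathbf A_{ij}^{(k_l)}\le D$ and $\mathrm{vol}^{(k_l)}\le v$ for all $l$. If*

$$
b\ge C\varepsilon^{-2}L\big(1+(v/D^2)^{1/\beta}\big),
$$

*then the median estimate of $\sum_{j\in\mathcal J}x_j\prod_l\mathbf R^{(k_l)}_{ij}$ has error at most $\varepsilon D$ outside a negligible event.*

*Proof.* By (3), one group of folds returns $\sum_{j\in\mathcal J}x'_j\prod_l(\hat{\boldsymbol\Gamma}_l)_{ij}$, where the $x_j'$ are fixed and $|x'_j-x_j|\le C\sqrt{L/b}\le1$. Write row $i$ of $\hat{\boldsymbol\Gamma}_l$, restricted to $\mathcal J$, as its mean $\gamma_l$ plus a centered vector $\xi_l$.

*Bias.* Since $v\ge1$, the hypothesis implies $D^{1/\beta}\ge m^{-1/2}$. By (2), the $\ell_\beta$ distance from $\gamma_l$ to the corresponding row of correlations is at most $n^{1/\beta}\tau\le D^{1/\beta}/m$. In particular, $\|\gamma_l\|_\beta\le2D^{1/\beta}$. By Hölder's inequality, the bias is at most $CD(\sqrt{L/b}+1/m)\le\varepsilon D/2$.

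*Variance.* Expand the product into terms indexed by the set $S$ of positions that contribute $\xi_l$. Terms with different $S$ are uncorrelated. On the coordinates $\mathcal J$, we have $\operatorname{Cov}(\xi_l)\preceq(B^2/b)\mathbf R^{(k_l)}$. By independence and the Schur product theorem, a term with $|S|=s\ge1$ has variance at most

$$
4\Big(\frac{B^2}b\Big)^s\sum_{j,j'\in\mathcal J}\ \prod_{l\notin S}|\gamma_{l,j}\gamma_{l,j'}|\prod_{l\in S}|\mathbf R^{(k_l)}_{jj'}|.
$$

Apply Hölder's inequality over the pairs $(j,j')$, with exponent $\beta$ for each factor. This bounds the last expression by

$$
C\Big(\frac{B^2}b\Big)^sD^{2(\beta-s)/\beta}v^{s/\beta}=CD^2\Big(\frac{B^2(v/D^2)^{1/\beta}}b\Big)^s.
$$

The total variance is thus at most $\varepsilon^2D^2/16$. By Chebyshev's inequality, each group has error at most $\varepsilon D$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-J/8}\le(mn)^{-3}$. $\square$

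### 5.4 Proofs of the Main Results

#### Proof of Theorem 1

We prove a slightly more general statement for later use. Let $\|\mathbf{WAW}\|\le\lambda\le\operatorname{tr}(\mathbf W^2)$ and $\theta=(\operatorname{tr}(\mathbf W^2)/\lambda)^{1/\beta}$. We claim that, outside a negligible event,

$$
b\ge C\varepsilon^{-2}\theta L^2\quad\Longrightarrow\quad\|\mathbf W(\hat{\mathbf A}-\mathbf A)\mathbf W\|\le\varepsilon\lambda. \tag{5}
$$

By (2) and the Schur product theorem, $0\preceq\boldsymbol\Gamma^{\circ q}\preceq\mathbf R^{\circ q}$. Lemma 1 and entrywise domination therefore let us apply Lemma 2 with $p=\beta$, $a_q=\lambda\theta^{\beta-q}$ and $t=CL$. The resulting error is at most $\varepsilon\lambda/8$.

Since $\beta$ is even, $\mathbf A=\mathbf R^{\circ\beta}$. Also $\lambda\ge\max_i\mathbf W_{ii}^2$, so (2) gives

$$
\|\mathbf W(\boldsymbol\Gamma^{\circ\beta}-\mathbf A)\mathbf W\|\le\beta\tau\operatorname{tr}(\mathbf W^2)\le\beta\tau n\lambda\le\varepsilon\lambda/8.
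$$

Finally, $\hat{\mathbf A}=\mathbf S(\hat{\boldsymbol\Gamma}_1\circ\cdots\circ\hat{\boldsymbol\Gamma}_\beta)\mathbf S$, where $\mathbf S=\operatorname{diag}((s_i/\hat s_i)^\beta)$ commutes with $\mathbf W$. By (3), $\|\mathbf S-\mathbf I\|\le\varepsilon/8$. These bounds prove (5), and taking $\lambda=\|\mathbf{WAW}\|$ proves the theorem. $\square$

#### Proof of Proposition 1

The matrix $\tilde{\mathbf R}$ has trace $n$ and rank at most $m$, so $\sum_{i,j}\tilde{\mathbf R}_{ij}^2\ge n^2/m$. This is the bound of Welch (1974). Jensen's inequality gives

$$
\|\tilde{\mathbf A}\|\ge\frac1n\sum_{i,j}|\tilde{\mathbf R}_{ij}|^\beta\ge nm^{-\beta/2}=r\,m^{-\beta/2}\|\mathbf A\|.
$$

For the converse, scalar Bernstein bounds for the sample means and second moments give $\max_{i,j}|\tilde{\mathbf R}_{ij}-\mathbf R_{ij}|\le\delta=C\sqrt{L/m}$ with high probability. Hence

$$
|\tilde{\mathbf A}_{ij}-\mathbf A_{ij}|\le C(\delta|\mathbf R_{ij}|^{\beta-1}+\delta^\beta).
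$$

By Lemma 1, the relative spectral error is at most $C(\delta r^{1/\beta}+\delta^\beta r)\le\varepsilon$. $\square$

#### Proof of Theorem 2

**Accuracy of one multiplication.** Put $\lambda=\max_k\|\mathbf A^{(k)}\|$, so that $\sigma_d/\sqrt K\le\lambda\le\kappa\sigma_d$. The procedure uses $O(L^2)$ folds, so $b\ge C\varepsilon^{-2}r^{1/\beta}L^2$.

Condition on the input $\mathbf x$ of a call. Apply Lemma 3 to each entry of the output, with $\mathcal J=[n]$, $D=\kappa\sigma_d$ and $v=n\lambda$. Since $v/D^2\le Cr$, this gives

$$
\|\mathcal M_k(\mathbf x)-\mathbf A^{(k)}\mathbf x\|_{2\to\infty}\le c\varepsilon\sigma_d\|\mathbf x\|_{2\to\infty}. \tag{6}
$$

The squared error of a median is at most twice the average squared error of its inputs. Summing this over entries and applying (5) to each group gives

$$
\|\mathcal M_k(\mathbf x)-\mathbf A^{(k)}\mathbf x\|\le c\varepsilon\sigma_d\|\mathbf x\|. \tag{7}
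$$

In both bounds, $c$ can be made arbitrarily small by increasing the constant in the sample size.

Rescale so that $\sigma_d=1$, and let $\eta\le1/(16\kappa^2)$ be a small constant multiple of $\varepsilon$. By (6), (7) and $\|\mathbf A^{(k)}\|_\infty\le\kappa$,

$$
\mathbf y_t=\mathcal A\mathcal A^\top\mathbf x_t+\mathbf e_t,\qquad \|\mathbf e_t\|\le\eta,\qquad \|\mathbf e_t\|_{2\to\infty}\le\eta\|\mathbf x_t\|_{2\to\infty}.
$$

Put $\mathbf P=\mathbf I-\mathbf U\mathbf U^\top$ and $\mathbf z_t=\mathbf P\mathbf x_t$. Then

$$
\mathbf z_{t+1}=(\mathbf N\mathbf z_t+\mathbf P\mathbf e_t)\mathbf Q_t. \tag{8}
$$

**Spectral control.** Assumption 2 and the spectral radius formula give $\|\mathbf N\|\le1-1/\kappa$. Thus $\mathcal A\mathcal A^\top$ has a gap of at least $1/\kappa$ after its $d$-th eigenvalue. The Davis–Kahan theorem bounds the sine distance between leading eigenspaces by $2\sqrt d$ times the perturbation norm divided by this gap (Yu et al., 2015). Together with (5), it gives $\|\mathbf z_0\|\le\eta$.

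Suppose $\|\mathbf z_t\|\le2\kappa\eta$. The least singular value of $\mathbf U^\top\mathbf y_t$, and hence of $\mathbf y_t$, is at least $\sqrt{1-4\kappa^2\eta^2}-\eta\ge1-2\eta$. Therefore

$$
\|\mathbf Q_t\|\le\frac1{1-2\eta},\qquad \|\mathbf z_{t+1}\|\le\frac{(2\kappa-1)\eta}{1-2\eta}\le2\kappa\eta.
$$

By induction, these bounds hold at every step.

**Row-wise control.** Put $\mu=\|\mathbf U\|_{2\to\infty}$, $\zeta_t=\|\mathbf z_t\|_{2\to\infty}$ and $\chi=1-1/(2\kappa)$. Then $(1-1/\kappa)/(1-2\eta)\le\chi$. Since $\|\mathbf x_t\|_{2\to\infty}\le\mu+\zeta_t$, we also have $\|\mathbf P\mathbf e_t\|_{2\to\infty}\le\eta(2\mu+\zeta_t)$. Unrolling (8) and using Assumption 2 gives

$$
\zeta_t\le\kappa\chi^t+2\kappa\eta\sum_{s<t}\chi^{t-1-s}(2\mu+\zeta_s).
$$

Hence $\zeta_t\le\omega_t$, where $\omega_0=\kappa$ and $\omega_{t+1}=(\chi+2\kappa\eta)\omega_t+4\kappa\eta\mu$. As $\chi+2\kappa\eta\le1-1/(4\kappa)$,

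$$
\zeta_T\le\kappa e^{-T/(4\kappa)}+16\kappa^2\eta\mu\le C\eta\mu.
$$

The last step uses $\mu\ge n^{-1/2}$ and $\eta\ge m^{-1/2}$.

The singular values of $\mathbf U^\top\mathbf x_T$ lie in $[1-\eta,1]$. Its orthogonal polar factor $\mathbf O$ therefore satisfies

$$
\|\mathbf x_T-\mathbf{UO}\|\le C\eta,\qquad\|\mathbf x_T-\mathbf{UO}\|_{2\to\infty}\le C\eta\mu.
$$

**The embedding.** By (6) and (7), $\mathbf G=\mathbf V\boldsymbol\Sigma\mathbf O+\mathbf F$, with $\|\mathbf F\|\le C\eta$ and $\|\mathbf F\|_{2\to\infty}\le C\eta\mu$. In particular, $\|\mathbf G^\top\mathbf G-\mathbf O^\top\boldsymbol\Sigma^2\mathbf O\|\le C\eta$. The map $\mathbf M\mapsto\mathbf M^{-1/4}$ is Lipschitz on $d\times d$ matrices $\mathbf M\succeq\mathbf I/2$, so

$$
\|\hat{\mathbf Y}-\mathbf{YO}\|_{2\to\infty}\le C\eta(\mu+\|\mathbf V\|_{2\to\infty}).
$$

Finally, $\mathbf U=\mathcal A\mathbf V\boldsymbol\Sigma^{-1}$ gives $\mu\le K\kappa\|\mathbf V\|_{2\to\infty}$, and $\mathbf V=\mathbf Y\boldsymbol\Sigma^{-1/2}$ gives $\|\mathbf V\|_{2\to\infty}\le y_{\max}$. The error is thus at most $C\eta y_{\max}\le\varepsilon y_{\max}$. $\square$

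#### Proof of Theorem 3

Each $\mathbf A^{(k)}$ is positive semidefinite with unit diagonal. Cauchy–Schwarz in its inner product gives $(1+D_i^{(k)})^2\le\mathrm{vol}^{(k)}$, so $r_i\ge1/2$.

The procedure uses $O(L)$ folds. For each gene in the statement, Lemma 3 therefore applies with $\mathcal J=[n]\setminus\{i\}$, $D=D_i$ and $v=\mathrm{vol}^{(1)}+\mathrm{vol}^{(2)}$. It estimates $T_i$, $D_i^{(1)}$ and $D_i^{(2)}$ to within $\varepsilon D_i/6$. Since $|T_i|\le D_i/2$,

$$
|\hat H_i-H_i|\le\frac{4(\varepsilon/6)}{1-2(\varepsilon/6)}\le\varepsilon.\qquad\square
$$

#### Proof of Theorem 4

We use the one-factor model

$$
X_j=a_jf+\sqrt{1-a_j^2}\,z_j,\qquad 0\le a_j\le1/2,
$$

where $f$ and the $z_j$ are independent standard Gaussians. Its off-diagonal correlations are $a_ia_j$. Changing one loading from $a$ to $a'$ gives Kullback–Leibler divergence at most $Cm(a-a')^2$ between the laws of the sample. To see this, reveal $f$, which can only increase the divergence, and compare the two conditional Gaussian laws of that gene.

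Set $a^2=\bar r^{-1/\beta}$. We have $a\le1/4$ because $\bar r\ge C$.

**Part (a).** We use Assouad's method (Tsybakov, 2009). Split the genes into sets $\mathcal J_0$ and $\mathcal J_1$, each of size at least $n/3$. Use loading $a$ on $\mathcal J_0$ and $a(1+\delta\omega_j)$ on $\mathcal J_1$, where the $\omega_j$ are independent uniform bits and

$$
\delta=c\min\{1,(a\sqrt m)^{-1}\}.
$$

All off-diagonal weights lie in $[1/\bar r,4^\beta/\bar r]$. Hence $n/\bar r\le\|\mathbf A\|\le Cn/\bar r$, and in particular $r\le\bar r$.

By Pinsker's inequality, laws differing in one bit have total variation distance at most $1/2$. Any decoder thus gets each bit wrong with probability at least $1/4$. Consequently, it gets at least one eighth of the bits wrong with probability at least $1/7$.

Row $j$ of the block $\mathcal J_1\times\mathcal J_0$ is constant, and its two possible values differ by at least $\delta/\bar r$. Decode $\omega_j$ by rounding the average of the corresponding row of $\check{\mathbf A}$ to the nearer value. Each wrong bit forces an error of at least $\delta/(2\bar r)$ in that average. Applying $\check{\mathbf A}-\mathbf A$ to the normalized indicator of $\mathcal J_0$ gives

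$$
\|\check{\mathbf A}-\mathbf A\|\ge c\delta n/\bar r\ge c\delta\|\mathbf A\|
$$

with probability at least $1/7$. The same holds for some fixed $\omega$.

**Part (b).** Take independent conditions. All loadings equal $a$, except that gene $i_*$ has loading zero in condition two. The values of $H_i$ and the bounds on $r$ and $r_i$ follow by substitution.

Put $\lambda=n/\bar r$, $\mathbf v=\mathbf 1-\mathbf e_{i_*}$ and $\mathbf g=(\mathbf 1+\mathbf v)/2$. Up to diagonal matrices with entries in $[0,1]$, the two networks are $\mathbf 1\mathbf 1^\top/\bar r$ and $\mathbf v\mathbf v^\top/\bar r$. Therefore

$$
\Big\|\frac{\mathcal A\mathcal A^\top}{2\lambda^2}-\frac{\mathbf g\mathbf 1^\top}n\Big\|_\infty=O(1/\lambda). \tag{9}
$$

The largest eigenvalue of $\mathcal A\mathcal A^\top$ lies between its average and largest row sums, so $\sigma_1^2=2\lambda^2(1+O(1/\lambda))$. Let $\mathbf u$ be its Perron vector, normalized to have mean one. The eigenvalue equation and (9) give $\mathbf u=\mathbf g+O(1/\lambda)$ entrywise. Using (9) again, $\|\mathbf N\|_\infty=O(\sigma_1^2/\lambda)$. Also $\|\mathbf A^{(k)}\|_\infty\le\lambda+1$, so Assumption 2 holds with $\kappa=2$ once $\lambda$ is large.

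The two embeddings are a common multiple of

$$
\mathbf A^{(1)}\mathbf u=\lambda\mathbf 1+O(1),\qquad \mathbf A^{(2)}\mathbf u=\lambda\mathbf v+O(1),
$$

where the errors are entrywise. This proves the claims about disparities.

Each of the $n$ sample laws has divergence at most $Cma^2$ from the law in which no gene changes. For uniform $i_*$, Fano's inequality bounds the probability of identifying it by $(Cma^2+\log2)/\log n$. This is at most $1/2$ under the hypotheses. $\square$

#### Proof of Theorem 5

We adapt the moment-matching argument for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011).

Fix an integer $M\ge\max\{2,2/\gamma\}$. On $[-1,-1/2]\cup[1/2,1]$, the function $|x|^\beta$ is not a polynomial. By duality, some signed measure on this set annihilates all polynomials of degree at most $M$, but not $|x|^\beta$. Its normalized positive and negative parts are probability measures $\nu_0,\nu_1$ with the same first $M$ moments and different $\beta$-th absolute moments.

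For a large integer $Q$, put $t^\beta=Q^{1-\beta/2}$, $N=\lceil t^{-2\beta}\rceil$ and $n=QN+1\asymp Q^{\beta-1}$. Let $f_1,\dots,f_Q$ be independent standard Gaussian factors. For each $a\in[Q]$, create $N$ genes of the form $tf_a+\sqrt{1-t^2}\,z$, with independent standard Gaussian noises. Gene 1 is

$$
X_1=Q^{-1/2}\sum_a\xi_af_a+z_1.
$$

The parameters $\xi_a$ are drawn once, independently, either all from $\nu_0$ or all from $\nu_1$.

As $Q\to\infty$, the degree of every other gene tends to one, and

$$
D_1=Nt^{2\beta}\,\frac{Q^{-1}\sum_a|\xi_a|^\beta}{(1+Q^{-1}\sum_a\xi_a^2)^{\beta/2}}.
$$

Thus all degrees lie in $[c,2]$ for large $Q$. Moreover, $D_1$ converges in probability to different positive limits under the two priors. For small $\varepsilon$, an estimator with the stated accuracy would distinguish the priors with total error probability at most $2/3+o(1)$.

We show that this is impossible by switching the prior of one $\xi_a$ at a time. Reveal all factor values and all other parameters. A sufficient statistic for $\xi_a$ then has law $\mathcal N(s\xi_a,1)$, where $s^2$ is the sum of the $m$ squared values of $f_a$, divided by $Q$.

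The likelihood ratio of this law against $\mathcal N(0,1)$ is $\sum_j(s\xi_a)^j\mathrm{He}_j/j!$, where $\mathrm{He}_j$ are the Hermite polynomials. By their orthogonality, the total variation distance between the two mixtures is at most

$$
\min\Big\{1,\Big(\sum_{j>M}\frac{s^{2j}}{j!}\Big)^{1/2}\Big\}\le2s^{M+1}.
$$

Averaging over the factors and summing over the $Q$ switches bounds the distance between the two data laws by $C_MQ(m/Q)^{(M+1)/2}$. Since $m\le CQ^{1-\gamma}$, this tends to zero, a contradiction. $\square$

#### Proof of Theorem 6

Index the $nQ$ indicators $\mathbf 1\{X_i=a\}$ by $u=(i,a)$. Let $p_u$ be their means and $\boldsymbol\Gamma$ their covariance matrix. Put $\xi_{uv}=\boldsymbol\Gamma_{uv}/(p_up_v)$ and

$$
\psi(\xi)=(1+\xi)\log(1+\xi)-\xi-\frac{\xi^2}2+\frac{\xi^3}6.
$$

Each $Q\times Q$ block of $\boldsymbol\Gamma$ sums to zero. Hence $\mathcal I_{ij}$ is the sum over block $(i,j)$ of

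$$
\frac{\boldsymbol\Gamma_{uv}^2}{2p_up_v}-\frac{\boldsymbol\Gamma_{uv}^3}{6p_u^2p_v^2}+p_up_v\psi(\xi_{uv}). \tag{10}
$$

Summing blocks multiplies spectral error by at most $Q$. It therefore suffices to estimate each matrix in (10) to within $c\varepsilon\|\mathcal I\|$.

**Polynomial terms.** Pinsker's inequality gives $\boldsymbol\Gamma_{uv}^2\le2\mathcal I_{ij}$. Thus $\boldsymbol\Gamma^{\circ2}$ and $\boldsymbol\Gamma^{\circ3}$ both have norm at most $\lambda=2Q\|\mathcal I\|$. Pair differences of the indicators, divided by $\sqrt2$, are bounded by one and have second moment $\boldsymbol\Gamma$. By Lemma 1, we may apply Lemma 2 in dimension $nQ$ with

$$
a_0=nQ,\qquad a_1=\sqrt{nQ\lambda},\qquad a_2=a_3=\lambda,\qquad \theta=\max\{1,\sqrt{r/2}\}.
$$

Since $r\ge1/\log Q$, we have $\theta\le C\sqrt r$. Products over two and three folds therefore estimate the two powers to within $c\varepsilon\lambda$.

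Let $\hat p_u$ and $\hat\xi_{uv}$ be the plug-in estimates from empirical frequencies. By Hoeffding's inequality, with high probability all their errors are at most $\delta=C\sqrt{L/m}\le1/4$. Replacing $p_u$ by $\hat p_u$ in the polynomial terms is a diagonal rescaling, and adds error at most $C\delta\lambda$.

**Remainder.** We estimate the last term of (10) by plug-in. For $|\xi|\le3/4$, we have $|\psi'(\xi)|\le C|\xi|^3$. On $[-1,2/\pi]$, we have $|\psi(\xi)|\le C\xi^2$, and $\psi$ has modulus of continuity $C\delta\log(1/\delta)$. Treating $|\xi_{uv}|\le1/2$ and $|\xi_{uv}|>1/2$ separately, the entrywise error is at most

$$
C\big(\boldsymbol\Gamma_{uv}^2\,\delta\log(1/\delta)+\delta^4\big).
$$

By entrywise domination, the spectral error is at most

$$
C\|\mathcal I\|\big(\delta\log(1/\delta)+r\delta^4\big)\le c\varepsilon\|\mathcal I\|.
$$

**Lower bound.** Let $f$ be a uniform sign. Given $f$, let the $X_j$ be independent signs with means $a_jf$, where $0\le a_j\le1/2$. Changing one loading again gives divergence at most $Cm(a-a')^2$.

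For $i\ne j$, we have $\mathcal I_{ij}=h(a_ia_j)$, where $h(0)=0$ and $h'=\operatorname{artanh}$. In particular, $\rho^2/2\le h(\rho)\le\rho^2$ and $h'(\rho)\ge\rho$ on $[0,1/4]$. Use the loadings from Theorem 4(a), now with $a^4=2/\bar r$. Then $n/\bar r\le\|\mathcal I\|\le Cn/\bar r$, and the two possible values of each block row differ by at least $\delta/\bar r$. The same decoding argument proves the lower bound. $\square$
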